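# A One-Lemma Analysis of Measured Continuous Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The measured continuous greedy algorithm of Feldman, Naor and Schwartz approximately maximizes the multilinear extension of a non-negative submodular function over a down-monotone polytope. With stopping time $T$, its ratio is $Te^{-T}-o(1)$ for general objectives and $1-e^{-T}-o(1)$ for monotone ones. The usual analysis has three separate parts: a bound on the gain of a step, a bound on the damage done to the optimum, and a bound on the discretization error.

We obtain all three from one short lemma. Applied to the current solution, the lemma bounds the gain. Applied to the union of the current solution with the optimum, it bounds the damage. The lemma holds for steps of positive length and has no additive error, so nothing remains to be discretized. We recover both guarantees for the original algorithm, including feasibility for stopping times beyond $1$.

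## 1 Introduction

Many problems in combinatorial optimization, including cut, coverage and welfare problems, ask for a feasible set maximizing a non-negative submodular¹ function $f:2^{\mathcal N}\to\mathbb R^+$. A standard method is to solve a relaxation and then round. The feasible sets are relaxed to a down-monotone solvable² polytope $\mathcal P\subseteq[0,1]^{\mathcal N}$. The objective is relaxed to the *multilinear extension* $F(x)=\mathbb E[f(R(x))]$, where $R(x)$ contains each element $u$ independently with probability $x_u$.

For monotone $f$, the continuous greedy algorithm [5] solves this relaxation within a factor of $1-1/e$. Feldman, Naor and Schwartz [8] slowed down each coordinate $y_u$ of its solution by a factor of $1-y_u$. The resulting *measured continuous greedy* algorithm also guarantees $1/e-o(1)$ without monotonicity. More involved algorithms now achieve better ratios, such as $0.401$ [3] and nearly $2\sqrt3-3$ [1]. Our subject is the proof of the guarantees of [8].

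The gain of a greedy step at $y$ is governed by $F(y\vee\mathbf 1_{OPT})$, and the main difficulty is to show that this value decays slowly. In [8] this is done by bounding the coordinates of $y$ and passing to the Lovász extension. Later proofs use concavity along non-negative directions in place of the Lovász extension [2, 6]. The most compact presentations work in continuous time [7, 11]. They still use both the coordinate bound and a damage lemma, and they need an additional argument to cover an algorithm with finitely many steps. The ratio $1/e$ has also been obtained by different algorithms, based on online linear optimization [10] and, for matroids, on a Poisson process [9].

¹ That is, $f(A\cup\{u\})-f(A)\ge f(B\cup\{u\})-f(B)$ whenever $A\subseteq B$ and $u\notin B$. We call $f$ *monotone* if adding elements never decreases it.

² *Down-monotone* means that $\mathcal P$ is closed under decreasing coordinates towards $0$. *Solvable* means that linear optimization over $\mathcal P$ takes polynomial time.

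### 1.1 Our Results

We give a new proof of Theorems 1.1 and 1.2 of [8]. Let $n=|\mathcal N|$, and let $OPT$ be an optimal feasible set, so that $\mathbf 1_{OPT}\in\mathcal P$. The algorithm makes $K$ steps of length $\delta=T/K$. We omit the trivial case $T=0$, and assume throughout that

$$\varepsilon:=n^2\delta\le 1/2 .$$

The choice in [8] is $K=\lceil n^5T\rceil$, for which $\varepsilon\le n^{-3}=o(1)$. Constants hidden by $O(\cdot)$ are absolute.

**Theorem 1.1.** *Let $f$ be non-negative and submodular, let $\mathcal P$ be a down-monotone solvable polytope, and let $0<T\le1$. The output $x$ of measured continuous greedy satisfies $x/T\in\mathcal P$ and*
$$F(x)\ge(1-O(\varepsilon))\cdot Te^{-T}\cdot f(OPT).$$

The second theorem involves the density $d$ of $\mathcal P$, whose definition is recalled in Section 2.

**Theorem 1.2.** *If $f$ is also monotone, then for every $T>0$ the output satisfies*
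$$F(x)\ge(1-2\varepsilon)(1-e^{-T})\cdot f(OPT).$$
*Moreover:*

1. *$x/T\in\mathcal P$.*
2. *If $T\le T_{\mathcal P}:=-\ln(1-d+n\delta)/d$, then $x\in\mathcal P$.*

#### 1.1.1 One Lemma, Used Twice

Assign to each element its marginal value as a weight. Lemma 3.2 says that a step whose direction weighs at least as much as a set $A$ is nearly as good as adding all of $A$ with probability $\delta$. We use it for two choices of $A$.

- The greedy direction weighs at least as much as $OPT$. This bounds the gain.
- *Every* direction weighs at least as much as the set of elements of negative weight. Since $f\ge0$, no step from any point can therefore lose much more than a $\delta$ fraction of the value. At the point $y\vee\mathbf 1_{OPT}$, this bounds the damage.

Thus the damage bound is a special case of the gain bound, which each analysis in Table 1 needs anyway. The table lists the further ingredients that we dispense with.

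Table 1: What is needed in addition to the gain bound.

| Analysis | For the damage | For steps of positive length |
|---|---|---|
| Original [8] | Coordinate bound, Lovász extension | Second-order estimate, upper bound on $f$ |
| Frank–Wolfe variant [2]\* | Coordinate bound, directional concavity | Quadratic bound from a Lipschitz gradient |
| Lyapunov function [7]\* | Grönwall's inequality, Lemma 3.5 of [8] | Separate discretization phase |
| Poisson process [9] (matroids) | Bound on inclusion probabilities, sampling lemma | Replaced by an analysis of transition rates |
| **This paper** | The gain bound again | Nothing |

\* These works treat the wider class of DR-submodular functions. Like [8], we treat multilinear extensions.

#### 1.1.2 Relation to Earlier Proofs

Several of our ingredients are known. Observation 2.1 is standard. Viewing a step as a union with a sparse random set, and isolating the outcomes of size at most one, goes back to the monotone analysis of [5]. Appendix E of [8] makes the same split, and pays for the larger outcomes with an upper bound on $f$. We estimate the new value itself rather than the increment, so these outcomes can simply be dropped.

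Buchbinder and Feldman [3] introduced the notation $\oplus$ used below. They already bound the damage through the individual steps rather than the largest coordinate, by a separate inequality for DR-submodular functions. Our recurrence has the same form as those in [4, 8], and Lemma 3.6 condenses the concavity argument of [8, Section 3.2]. What we believe to be new is the derivation of both gain and damage from a single inequality with no additive error.

## 2 Preliminaries

We write $\mathbf 1_S$ for the indicator vector of $S$, and $\vee$ for the coordinate-wise maximum. For $x,x'\in[0,1]^{\mathcal N}$, define
$$(x\oplus x')_u=x_u+x'_u(1-x_u)=1-(1-x_u)(1-x'_u).$$
The union of independent samples of $R(x)$ and $R(x')$ is distributed as $R(x\oplus x')$. The *weight* of an element $u$ at $x$ is
$$w_u(x)=F(x\vee\mathbf 1_{\{u\}})-F(x).$$
The proofs of both theorems use submodularity only through the next observation.

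**Observation 2.1.** *For all $x\in[0,1]^{\mathcal N}$ and $A\subseteq\mathcal N$, we have $\mathbf 1_A\cdot w(x)\ge F(x\vee\mathbf 1_A)-F(x)$.*

*Proof.* Adding the elements of $A\setminus S$ to a set $S$ one at a time gives $f(S\cup A)-f(S)\le\sum_{u\in A}[f(S\cup\{u\})-f(S)]$. Take the expectation over $S=R(x)$. □

For the density we keep the conventions of [8]. The polytope $\mathcal P$ is cut out of the cube by constraints $a\cdot x\le b$ with non-zero $a\ge0$. Its *density* $d\in(0,1]$ is the minimum of $b/\sum_u a_u$ over these constraints.

We also use the inequality $e^r\ge1+r$ at $r=t/(1-t)$, which reads
$$1-t\ge e^{-t/(1-t)}\qquad(0\le t<1).\tag{1}$$

## 3 Measured Continuous Greedy

Here is the algorithm of [8], indexed by steps rather than by time.

> **Algorithm 1:** Measured Continuous Greedy$(f,\mathcal P,T)$
>
> 1. Set $y(0)\leftarrow0$.
> 2. For $k=0,\dots,K-1$:
>    - Find $v(k)\in\mathcal P$ maximizing $v(k)\cdot w(y(k))$.
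>    - Set $y(k+1)\leftarrow y(k)\oplus\delta v(k)$.
> 3. Return $x=y(K)$.

**Remark.** As in [8], the algorithm is stated with exact weights. Appendix A treats weights estimated from a value oracle.

**Observation 3.1.** *For every $T>0$, the output satisfies $x/T\in\mathcal P$.*

*Proof.* We have $0\le x/T\le\frac1K\sum_k v(k)$, and $\mathcal P$ is convex and down-monotone. □

We now state the lemma on which both approximation ratios rest. Let
$$p=(1-\varepsilon)\delta,\qquad q=1-(1+\varepsilon)\delta .$$
Since $\delta\le\varepsilon\le1/2$, we have $p>0$ and $1/4\le q<1$.

**Lemma 3.2.** *Let $y,v\in[0,1]^{\mathcal N}$ and $A\subseteq\mathcal N$ satisfy $v\cdot w(y)\ge\mathbf 1_A\cdot w(y)$. Then*
$$F(y\oplus\delta v)\ge q\,F(y)+p\,F(y\vee\mathbf 1_A).$$

*Proof.* Let $D=R(\delta v)$, so that $F(y\oplus\delta v)=\mathbb E[F(y\vee\mathbf 1_D)]$, and let $s=\delta\sum_u v_u\le n\delta<1$. By the union bound, $\Pr[D=\varnothing]\ge1-s$ and $\Pr[D=\{u\}]\ge(1-s)\delta v_u$. Since $F\ge0$, we may drop all other outcomes:

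$$\begin{aligned}
F(y\oplus\delta v)&\ge(1-s)\Big[F(y)+\sum_u\delta v_u\big(F(y)+w_u(y)\big)\Big]\\
&=(1-s^2)F(y)+(1-s)\delta\;v\cdot w(y)\\
&\ge(1-s^2-\delta)F(y)+(1-s)\delta\,F(y\vee\mathbf 1_A).
\end{aligned}$$

The last line uses the hypothesis, Observation 2.1 and $F(y)\ge0$. Finally, $s^2\le\varepsilon\delta$ and $s\le\varepsilon$. □

Let $z(k)=y(k)\vee\mathbf 1_{OPT}$. The first use of the lemma bounds the gain.

**Corollary 3.3.** $F(x)\ge p\sum_{k=0}^{K-1}q^{K-1-k}F(z(k))$.

*Proof.* Since $\mathbf 1_{OPT}\in\mathcal P$, the choice of $v(k)$ lets us apply Lemma 3.2 at $y(k)$ with $A=OPT$. This gives $F(y(k+1))\ge qF(y(k))+pF(z(k))$. Iterate, starting from $F(y(0))\ge0$. □

### 3.1 Analysis for Non-Monotone $f$

The second use of the lemma bounds the damage.

**Corollary 3.4.** *For $0\le k\le K$, we have $F(z(k))\ge q^kf(OPT)$.*

*Proof.* We have $z(0)=\mathbf 1_{OPT}$. The update leaves a coordinate equal to $1$ unchanged, so $z(k+1)=z(k)\oplus\delta v(k)$. Let $A=\{u:w_u(z(k))<0\}$. Then $\mathbf 1_A$ minimizes $v\cdot w(z(k))$ over all $v\in[0,1]^{\mathcal N}$. Hence Lemma 3.2 applies at $z(k)$, and since $F\ge0$ it gives $F(z(k+1))\ge qF(z(k))$. □

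*Proof of Theorem 1.1.* Feasibility is Observation 3.1. By Corollaries 3.3 and 3.4,
$$F(x)\ge Kp\,q^{K-1}f(OPT).$$
Here $Kp=(1-\varepsilon)T$, and (1) gives $q^{K-1}\ge q^K\ge e^{-(1+\varepsilon)T/q}$. The last quantity is $(1-O(\varepsilon))e^{-T}$, because $(1+\varepsilon)/q=1+O(\varepsilon)$ and $T\le1$. □

### 3.2 Analysis for Monotone $f$

For monotone $f$ there is no damage, and the first use of the lemma suffices.

**Corollary 3.5.** *If $f$ is monotone, then $F(x)\ge(1-2\varepsilon)(1-e^{-T})f(OPT)$.*

*Proof.* Now $F(z(k))\ge f(OPT)$, so Corollary 3.3 gives $F(x)\ge\frac p{1-q}(1-q^K)f(OPT)$. We have $\frac p{1-q}=\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon$ and $q^K\le(1-\delta)^K\le e^{-T}$. □

It remains to show that the solution stays in $\mathcal P$ until time $T_{\mathcal P}$. We use the weighted AM–GM inequality and Bernoulli's inequality. The latter says that, for $t\in[0,1]$, the power $(1-t)^r$ is at most $1-rt$ when $0\le r\le1$, and at least $1-rt$ when $r\ge1$.

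**Lemma 3.6.** *If $T\le T_{\mathcal P}$, then $x\in\mathcal P$.*

*Proof.* Let $\rho=(1-\delta)^{Kd}$. The hypothesis, (1) and AM–GM give, in this order,
$$1-d+n\delta\le e^{-Td}\le\rho^{1-\delta}\le(1-\delta)\rho+\delta .$$
Hence $\rho\ge1-d$.

Fix a constraint $a\cdot x\le b$ and scale it so that $\sum_u a_u=1$. Then $b\ge d$. By Bernoulli's inequality,
$$1-x_u=\prod_k(1-\delta v_u(k))\ge(1-\delta)^{\sum_k v_u(k)}.$$
Using AM–GM, the bounds $a\cdot v(k)\le b$, and Bernoulli's inequality once more,
$$\begin{aligned}
1-a\cdot x=\sum_u a_u(1-x_u)&\ge\prod_u(1-x_u)^{a_u}\ge(1-\delta)^{\sum_k a\cdot v(k)}\\
&\ge\rho^{b/d}\ge(1-d)^{b/d}\ge1-b .
\end{aligned}$$
Thus $x$, which lies in the cube, satisfies every constraint. □

Observation 3.1, Corollary 3.5 and Lemma 3.6 together prove Theorem 1.2.

## 4 Applications

Since the algorithm is unchanged, its output can be rounded exactly as in [8]. We recall one example. Given a non-negative submodular $f$ and a point $x$ of a matroid polytope, pipage rounding returns in polynomial time a random independent set $S$ with $\mathbb E[f(S)]\ge F(x)$ [12, Lemma A.8]. Theorem 1.1 with $T=1$ therefore gives a $(1/e-o(1))$-approximation under a matroid constraint. We refer to [8] for the applications to knapsack constraints, Submodular Welfare, Submodular Max-SAT and contention resolution.

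## Appendix

### A Estimating the Weights

For completeness we give the standard sampling argument (see [5]), which [8] omits. Here we assume, as [8] does throughout, that every singleton is feasible. Then $M:=\max_S f(S)\le n\,f(OPT)$, because $f(\varnothing)\le f(OPT)$ and $f(S)\le\sum_{u\in S}f(\{u\})$ for non-empty $S$.

Let $\gamma=1/(n^3\lceil T\rceil)$. In step $k$, estimate each weight by averaging $f(R\cup\{u\})-f(R)\in[-M,M]$ over $\lceil2\gamma^{-2}\ln(2n^2K)\rceil$ fresh samples $R$ of $R(y(k))$. By Hoeffding's inequality, conditioned on the previous steps, an estimate errs by more than $\gamma M$ with probability at most $1/(n^2K)$. So with probability at least $1-1/n$, all $nK$ estimates are within $\gamma M$. In that case, for every $k$,
$$v(k)\cdot w(y(k))\ge\mathbf 1_{OPT}\cdot w(y(k))-\eta,\qquad\text{where }\eta=2n\gamma M .$$

A deficit of $\eta$ in the hypothesis of Lemma 3.2 costs at most $\delta\eta$ in the last line of its displayed calculation. Corollary 3.3 therefore loses at most $K\delta\eta\le2f(OPT)/n$. Observation 3.1, Corollary 3.4 and Lemma 3.6 hold for arbitrary directions $v(k)\in\mathcal P$, and are unaffected.

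Hence the feasibility claims of both theorems always hold. Their value bounds hold with probability at least $1-1/n$, up to an additional loss of $2f(OPT)/n$. The number of oracle calls is polynomial in $n$ and $K$.
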